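# On the exact regularity condition for norm convergence of strongly focusing projection algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Borwein proved that strongly focusing projection algorithms for finitely many intersecting closed convex sets in Hilbert space converge in norm, provided that the sets are boundedly regular, the control is intermittent, and a divergent sum condition holds. We show that, for each such choice of weights and relaxation parameters, all strongly focusing algorithms converge in norm *if and only if* the sets are *orthogonally regular*. This condition is strictly weaker than bounded regularity: it tests only directions that are asymptotically orthogonal to the intersection. Whenever it fails, norm convergence is destroyed by supersets that converge to the given sets in the Hausdorff metric. For the larger class of focusing algorithms, the exact condition is that the affine hull of the intersection have finite codimension. Subspaces and moment problems are treated as examples.

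**Key words.** convex feasibility problem, Fejér monotone sequence, focusing algorithm, norm convergence, projection algorithm, regularity

**AMS subject classifications.** 47H09, 65J05, 90C25

## 1. Introduction, preliminaries, and notation

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $X$ with
$$C:=C_1\cap\dots\cap C_N\neq\emptyset .$$
The *projection algorithm* studied by Bauschke and Borwein [4] seeks a point of $C$ through the iteration
$$x^{(n+1)}:=A^{(n)}x^{(n)},\qquad A^{(n)}:=\mathrm{Id}+\sum_{i=1}^N\lambda_i^{(n)}\alpha_i^{(n)}\big(P_i^{(n)}-\mathrm{Id}\big).$$
Here $P_i^{(n)}$ projects onto a closed convex superset $C_i^{(n)}$ of $C_i$, the relaxation parameters $\alpha_i^{(n)}$ lie in $[0,2]$, and the weights $\lambda_i^{(n)}\ge0$ have sum $1$. We call the weights and relaxation parameters together the *scheme*. The quality of the supersets is measured by the *focusing* and *strongly focusing* properties, which are recalled below.

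Three lines of work on norm convergence are relevant here.

**I. Exact projections.**
*Basic results:* Cyclic projections onto subspaces converge in norm (von Neumann, Halperin [11]). For convex sets they need not (Hundal [13]).
*Comments:* Symmetry can substitute for regularity; see Borodin and Kopecká [6] for remote projections.

**II. Projections onto supersets.**
*Basic result:* Strong focusing, a suitable intermittent scheme, and bounded regularity imply norm convergence [4, Thm. 5.2].
*Comments:* The iterates are Fejér monotone. The theorem does not cover the von Neumann–Halperin result [4, Rems. 6.19].

**III. Projections onto arbitrarily perturbed sets.**
*Basic results:* For a regular pair with bounded intersection, alternating projections onto Attouch–Wets perturbations of the sets approach the intersection (De Bernardi and Miglierina [9]). For the converse, see [2].
*Comments:* The perturbed sets need not contain the original ones, so Fejér monotonicity is lost. Counterexamples of this type do not apply to II.

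We ask what the theorem in II really requires of the sets.

> *For which tuples $(C_1,\dots,C_N)$ does every strongly focusing projection algorithm converge in norm?*

Bounded regularity turns out to be more than is needed. For each fixed intermittent scheme satisfying the divergent sum condition of [4, Thm. 5.2], we prove:

$$\begin{array}{ccc}
\text{all focusing algorithms converge in norm}&\iff&\operatorname{aff}C\text{ has finite codimension}\\
\Downarrow&&\Downarrow\\
\text{all strongly focusing algorithms converge in norm}&\iff&(C_1,\dots,C_N)\text{ is orthogonally regular.}
\end{array}$$

Most of the work lies in the necessity. Hundal designs his sets to fit a prescribed spiral. Here the sets are given, and each move must be a projection onto a superset of an individual $C_i$, whereas the available directions are described only in terms of $C$.

The material is arranged as follows. In §2 we introduce asymptotically orthogonal sequences and orthogonal regularity. In §3 we show that projections onto supersets can carry one term of an asymptotically orthogonal sequence almost onto a later one; the main step is a reduction to transversal tuples. The two characterizations are proved in §4, and §5 contains examples.

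We first fix notation and collect the results that will be quoted. The closed unit ball is $B_X$, and $\rightharpoonup$ denotes weak convergence. The affine hull $\operatorname{aff}C$ is taken *without* closure, and its codimension is algebraic. The interior of $C$ relative to $\overline{\operatorname{aff}}\,C$ is $\operatorname{icr}C$. Put
$$F(x):=\max_i d(x,C_i).$$
This function is convex and $1$-Lipschitz. The tuple is *boundedly regular* if $F(y_k)\to0$ implies $d(y_k,C)\to0$ for every bounded sequence $(y_k)$.

An index $i$ is *active* at $n$ if $\lambda_i^{(n)}>0$; every index is assumed active infinitely often. Set
$$\mu_i^{(n)}:=\lambda_i^{(n)}\alpha_i^{(n)}\Big(2-\sum_j\lambda_j^{(n)}\alpha_j^{(n)}\Big).$$
We call a scheme *admissible* if, for some $p$, every index is active at least once in any $p$ consecutive iterations and $\sum_n\nu_n=+\infty$, where
$$\nu_n:=\min\{\mu_i^{(l)}:\ np\le l<(n+1)p,\ i\text{ active at }l\}.$$
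Unrelaxed cyclic control and unrelaxed averaging with fixed positive weights are both admissible.

Consider the subsequences along which $x^{(n_k)}\rightharpoonup x$, an index $i$ is active, and $d(x^{(n_k)},C_i^{(n_k)})\to0$. The algorithm is *focusing* if these conditions always imply $x\in C_i$. It is *strongly focusing* if they always imply $d(x^{(n_k)},C_i)\to0$. In particular, it is strongly focusing whenever
$$C_i\subseteq C_i^{(n)}\subseteq C_i+\delta_nB_X\quad\text{for all }i,n,\qquad\text{with }\delta_n\to0.\tag{H}$$
The supersets *converge in the sense of Mosco* if every weak limit of points $s_k\in C_i^{(n_k)}$, $n_k\to\infty$, belongs to $C_i$.

**FACTS 1.1** (Bauschke and Borwein [4]).

(i) Each $A^{(n)}$ is nonexpansive and fixes $C$ pointwise. Hence $(x^{(n)})$ is *Fejér monotone*: $(\|x^{(n)}-c\|)$ is nonincreasing for every $c\in C$. In particular, if it has a norm cluster point in $C$, it converges to that point.

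(ii) If the scheme is admissible and the algorithm is focusing, then some subsequence converges weakly to a point of $C$ [4, Thm. 3.20(ii)]. If the algorithm is strongly focusing, the subsequence can be chosen so that also $F(x^{(n_k)})\to0$ [4, proof of Thm. 5.2, before regularity is invoked].

(iii) Suppose the algorithm is focusing and
$$\liminf_{n:\ i\text{ active at }n}\mu_i^{(n)}>0\quad\text{for every }i.\tag{R}$$
Then $(x^{(n)})$ converges in norm to a point of $C$ or has no norm cluster point [4, Thm. 3.10].

(iv) Mosco convergence of the supersets implies focusing [4, Lem. 4.2, Thm. 4.3].

We write $\sigma_S(u):=\sup_{z\in S}\langle u,z\rangle$ and $\sigma_i:=\sigma_{C_i}$.

**FACT 1.2.** Suppose $S_1,\dots,S_m$ are closed convex sets containing $0$, $S$ is their intersection, and $\sigma_S(v)<+\infty$. For every $\varepsilon>0$ there are $u_1,\dots,u_m$ with
$$\Big\|v-\sum_iu_i\Big\|\le\varepsilon,\qquad\sum_i\sigma_{S_i}(u_i)\le\sigma_S(v)+\varepsilon .$$

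*Proof.* The infimal convolution of the $\sigma_{S_i}$ is convex and nonnegative, and its conjugate is the indicator function of $S$. By the biconjugation theorem [5, Chap. 13], its lower semicontinuous hull is $\sigma_S$. ∎

## 2. Two concepts: Asymptotic orthogonality and orthogonal regularity

**DEFINITION 2.1.** A sequence $(e_k)$ is *asymptotically orthogonal to $C$* if $e_k\rightharpoonup0$ and $\langle e_k,z_k\rangle\to0$ for every bounded sequence $(z_k)$ in $C$.

This property is unaffected by translating $C$. It arises from Fejér monotonicity in the following way.

**LEMMA 2.2.** *If $(x_n)$ is Fejér monotone with respect to $C$ and $x_n\rightharpoonup x$, then $(x_n-x)$ is asymptotically orthogonal to $C$.*

*Proof.* Translate so that $0\in C$. Put $e_n:=x_n-x$ and $\varepsilon_n:=\frac12(\|x_n\|^2-\lim_m\|x_m\|^2)$, so that $\varepsilon_n\to0$. Expanding $\|x_m-z\|^2\le\|x_n-z\|^2$ gives
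$$\langle e_n-e_m,z\rangle\le\varepsilon_n\qquad(z\in C,\ m\ge n).\tag{1}$$
Let $(z_n)$ be bounded in $C$. Letting $m\to\infty$ in (1) shows that $\langle e_n,z_n\rangle\le\varepsilon_n$.

For the lower bound, choose a subsequence along which $\langle e_m,z_m\rangle$ tends to its lower limit $\ell$ and $z_m\rightharpoonup\bar z$. Taking $z=z_m$ in (1) yields $\ell\ge\langle e_n,\bar z\rangle-\varepsilon_n$ for every $n$. Hence $\ell\ge0$. ∎

**LEMMA 2.3.** *Every sequence asymptotically orthogonal to $C$ tends to $0$ in norm if and only if $\operatorname{aff}C$ has finite codimension.*

*Proof.* Assume $0\in C$ and let $K:=(C\cap B_X)-(C\cap B_X)$. This set is convex, symmetric, and weakly compact, and $\bigcup_nnK=\operatorname{aff}C$. A weakly null sequence $(e_k)$ is asymptotically orthogonal to $C$ exactly when $\sigma_K(e_k)\to0$.

Suppose $X=\operatorname{aff}C+Z$ with $Z$ a finite-dimensional subspace. By Baire's theorem, $K+B_Z$ contains a ball $\delta B_X$. Thus $\delta\|e_k\|\le\sigma_K(e_k)+\|P_Ze_k\|\to0$ for every asymptotically orthogonal $(e_k)$.

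Conversely, suppose all such sequences are norm null. There must be a finite-dimensional $Z$ and $\delta>0$ with $\sigma_K\ge\delta\|\cdot\|$ on $Z^\perp$, since otherwise we could choose an orthonormal sequence with $\sigma_K(e_k)\le1/k$. By separation, the closed convex set $P_{Z^\perp}K$ contains $\delta B_{Z^\perp}$. Therefore $X=\operatorname{aff}C+Z$. ∎

**REMARK 2.4.** Lemma 2.2 is related to [4, Thm. 2.16(iii),(iv)]. When $\operatorname{icr}C\ne\emptyset$, it follows from Arakcheev and Bauschke's result that the projections of the $x_n$ onto $\overline{\operatorname{aff}}\,C$ converge in norm [1, Cor. 4.7].

**DEFINITION 2.5.** The tuple $(C_1,\dots,C_N)$ is *orthogonally regular* if, for every $c\in C$,
$$\left.\begin{array}{c}(e_k)\text{ asymptotically orthogonal to }C\\ \max_id(c+e_k,C_i)\to0\end{array}\right\}\quad\text{implies}\quad e_k\to0 .$$

**PROPOSITION 2.6** (recognizing orthogonal regularity).

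(i) *Every boundedly regular tuple is orthogonally regular.*

(ii) *If $\operatorname{aff}C$ has finite codimension, the tuple is orthogonally regular.*

(iii) *Suppose $\operatorname{icr}C\neq\emptyset$. The tuple is orthogonally regular if and only if $F(y_k)\to0$ implies $d(y_k,\overline{\operatorname{aff}}\,C)\to0$ for every bounded $(y_k)$.*

(iv) *If $C$ is affine or boundedly compact, orthogonal regularity and bounded regularity coincide.*

*Proof.* (i): Let $c$ and $(e_k)$ satisfy the hypotheses in Definition 2.5. The points $z_k:=P_C(c+e_k)$ are bounded, and $z_k-c-e_k\to0$ by bounded regularity. Hence $\|e_k\|^2=\langle e_k,z_k-c\rangle+o(1)\to0$.

(ii) follows from Lemma 2.3.

(iii): Assume $0\in\operatorname{icr}C$ and put $Y:=\overline{\operatorname{aff}}\,C$. A weakly null sequence is asymptotically orthogonal to $C$ exactly when its projection onto $Y$ is norm null. This proves the "if" part.

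Conversely, let $(y_k)$ be bounded with $F(y_k)\to0$. Choose $t>0$ with $-tP_Yy_k\in C$ for all $k$. By convexity,
$$e_k:=\tfrac t{1+t}P_{Y^\perp}y_k=\tfrac t{1+t}\,y_k+\tfrac1{1+t}(-tP_Yy_k)$$
satisfies $F(e_k)\to0$. Its weak cluster points lie in $C\cap Y^\perp=\{0\}$, so it is asymptotically orthogonal to $C$. Orthogonal regularity gives $e_k\to0$.

(iv): The affine case follows from (iii). Suppose $C$ is boundedly compact and the tuple is orthogonally regular. Every bounded sequence with $F(y_k)\to0$ has a subsequence converging weakly to some $c\in C$. By compactness, $(y_k-c)$ is asymptotically orthogonal to $C$ along this subsequence, hence norm null. Bounded regularity follows. The converse is (i). ∎

## 3. Chains: Basic properties and a reduction to transversal tuples

**Setting.** In this section $0\in C$, so that every $\sigma_i$ is nonnegative. We write $C_i[y]$ for the closed convex hull of $C_i\cup\{y\}$.

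**DEFINITION 3.1.** A pair $(x,y)$ is an *$i$-step* if $\sigma_i(x-y)\le\langle x-y,y\rangle$. A *chain* is a finite sequence in which each consecutive pair is an $i$-step for some $i$. For nonempty $\Gamma\subseteq X$, let $\tau_\Gamma(x,y)$ be the infimum of all $\varepsilon>0$ for which some chain starts at $x$, lies in $\Gamma+\varepsilon B_X$, and ends within $\varepsilon$ of $y$.

**LEMMA 3.2** (basic properties of chains).

(i) *$(x,y)$ is an $i$-step if and only if $y$ is the projection of $x$ onto some closed convex superset of $C_i$. One can take $C_i[y]$ as this superset.*

(ii) *If $(x,y)$ is an $i$-step, $z\in[x,y]$, and $z'\in[z,y]$, then $(z,z')$ is an $i$-step.*

(iii) *Given a chain $x_0,\dots,x_m$ and a point $x_0'$, there is a chain $x_0',\dots,x_m'$ with $\|x_l'-x_l\|\le\|x_0'-x_0\|$ for all $l$.*

(iv) *$\tau_\Gamma(x,z)\le\tau_\Gamma(x,y)+\tau_\Gamma(y,z)$. Moreover, $\tau_\Gamma(x,y)\le\|x-y\|$ if $x\in\Gamma$, and $\tau_\Gamma\le\tau_{\Gamma'}+s$ if $\Gamma'\subseteq\Gamma+sB_X$.*

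*Proof.* (i) is the variational characterization of projections. For (ii), note that $z-z'$ is a nonnegative multiple of $x-y$ and that $\langle x-y,z'\rangle\ge\langle x-y,y\rangle$. For (iii), project successively onto the supersets used by the original chain and apply nonexpansivity. For the triangle inequality in (iv), use (iii) to restart the second chain at the end of the first. The remaining assertions are immediate. ∎

Chains will be obtained by splitting a displacement among the $N$ sets.

**DEFINITION 3.3.** The *defect* of $u$ at $y$ is
$$\Delta(y,u):=\inf\Big\{\|y-y'\|+\Big\|u-\sum_iu_i\Big\|+\Big(\sum_i\big(\sigma_i(u_i)-\langle u_i,y'\rangle\big)^+\Big)^{1/2}\Big\},$$
the infimum being taken over all $y',u_1,\dots,u_N\in X$.

The defect is finite and $1$-Lipschitz in each variable.

**LEMMA 3.4** (small defects give chains). *For $\Gamma:=y+\|u\|B_X$, we have $\tau_\Gamma(y+u,y)\le2\Delta(y,u)$.*

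*Proof.* Fix $y',u_1,\dots,u_N$ such that all $\gamma_i:=(\sigma_i(u_i)-\langle u_i,y'\rangle)^+$ are finite. Discard the indices with $u_i=0$, and put $u':=\sum_iu_i$.

We move through points $z=y'+\sum_ir_iu_i$, starting with all $r_i=1$. Visit the indices cyclically. On visiting $i$, decrease $r_i$ by
$$t:=\min\Big\{r_i,\ \frac{(\langle u_i,z-y'\rangle-\gamma_i)^+}{\|u_i\|^2}\Big\}.\tag{2}$$
If $t>0$, the new point $z_+=z-tu_i$ satisfies $\langle u_i,z_+-y'\rangle\ge\gamma_i\ge0$. Consequently $(z,z_+)$ is an $i$-step and $\|z_+-y'\|\le\|z-y'\|$. All points thus lie in $y'+\|u'\|B_X$.

The coefficients decrease to limits $r_i^*\in[0,1]$. Hence $z$ tends to a point $z^*$ and the decrements tend to $0$. By (2), for each $i$ either $r_i^*=0$ or $\langle u_i,z^*-y'\rangle\le\gamma_i$. Therefore
$$\|z^*-y'\|^2=\sum_ir_i^*\langle u_i,z^*-y'\rangle\le\sum_i\gamma_i=:g^2 .$$

Stop within $\varepsilon$ of $z^*$, and use Lemma 3.2(iii) to restart this chain at $y+u$. With $a:=\|y-y'\|$ and $b:=\|u-u'\|$, the new chain lies in $\Gamma+(2a+2b)B_X$ and ends within $2a+b+g+\varepsilon$ of $y$. Let $\varepsilon\to0$ and take the infimum. ∎

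**DEFINITION 3.5.** A nonempty set $I$ of indices is *transversal* if there is $\kappa>0$ such that
$$\sum_{i\in I}\|w_i\|\le\kappa\Big(\Big\|\sum_{i\in I}w_i\Big\|+\sum_{i\in I}\sigma_i(w_i)\Big)\qquad\text{for all }(w_i)_{i\in I}.$$
The tuple is transversal if $\{1,\dots,N\}$ is.

Singletons are transversal. The next lemma shows that a minimal family that is *not* transversal can imitate its own intersection, at the cost of finitely many dimensions.

**LEMMA 3.6** (merging). *Suppose the tuple is not transversal. Then there are a closed subspace $Y$ of finite codimension and a tuple of fewer than $N$ closed convex subsets of $Y$, with intersection $C$, whose defect $\tilde\Delta$ in $Y$ satisfies*
$$\Delta(y,u)\le\tilde\Delta(y,u)\qquad(y,u\in Y).$$

*Proof.* Relabel so that $\{1,\dots,m\}$ is a minimal nontransversal set; then $m\ge2$. There are vectors $w_i^{(n)}$, $i\le m$, with
$$\sum_{i\le m}\|w_i^{(n)}\|=1,\qquad\sum_{i\le m}w_i^{(n)}\to0,\qquad\sigma_i(w_i^{(n)})\to0,\qquad w_i^{(n)}\rightharpoonup w_i.\tag{3}$$
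Define
$$Y:=\{w_1,\dots,w_m\}^\perp,\qquad D_m:=C_1\cap\dots\cap C_m,\qquad D_l:=C_l\cap Y\quad(l>m).$$
For $z\in D_m$, the numbers $\langle w_i,z\rangle$ are nonpositive and have sum $0$. Hence $D_m\subseteq Y$, and the tuple $(D_m,\dots,D_N)$ has intersection $C$.

Fix $y\in Y$ and $v_m,\dots,v_N\in Y$ such that all $h_l:=\sigma_{D_l}(v_l)-\langle v_l,y\rangle$ are finite. Since $\Delta$ is $1$-Lipschitz in each variable, it suffices to prove
$$\Delta\Big(y,\sum_{l\ge m}v_l\Big)\le\Big(\sum_{l\ge m}h_l^+\Big)^{1/2}.\tag{4}$$

*Step 1: For large $n$, the Gram matrices of $w_1^{(n)},\dots,w_{m-1}^{(n)}$ have uniformly bounded inverses.*

Otherwise, by compactness, $\sum_{i<m}t_iw_i^{(n)}\to0$ along a subsequence for some nonzero $(t_i)$. After scaling and possibly changing sign, $\max_it_i=1$. Put $t_m:=0$. Along this subsequence, the sum of the vectors $(1-t_i)w_i^{(n)}$ tends to $0$, and so do their support values. For at least one fixed index these vectors vanish. By minimality the remaining indices form a transversal set, so $w_m^{(n)}\to0$. Transversality of $\{1,\dots,m-1\}$ now forces $w_i^{(n)}\to0$ for all $i$, contradicting (3).

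*Step 2: Splitting the $v_l$ among the original sets.*

Let $\varepsilon>0$ and $\varepsilon':=\varepsilon(1+\|y\|)$. For $l>m$, Fact 1.2 applied to $C_l$ and $Y$ gives $u_l\in X$ and $z_l\in Y^\perp$ with
$$\|u_l+z_l-v_l\|\le\varepsilon,\qquad\sigma_l(u_l)\le\sigma_{D_l}(v_l)+\varepsilon .$$
Put $v:=v_m+\sum_{l>m}z_l$. Then $\sigma_{D_m}(v)=\sigma_{D_m}(v_m)$ and $\langle v,y\rangle=\langle v_m,y\rangle$. Apply Fact 1.2 to $C_1,\dots,C_m$ and $v$ to obtain $u_1,\dots,u_m$. With $g_i:=\sigma_i(u_i)-\langle u_i,y\rangle$, we have
$$\Big\|\sum_{i=1}^Nu_i-\sum_{l\ge m}v_l\Big\|\le N\varepsilon,\qquad\sum_{i\le m}g_i\le h_m+\varepsilon',\qquad g_l\le h_l+\varepsilon'\quad(l>m).\tag{5}$$

*Step 3: Transferring $g_1,\dots,g_{m-1}$ to the index $m$.*

By Step 1, there is a bounded sequence $(s^{(n)})$ with $\langle w_i^{(n)},s^{(n)}\rangle=g_i$ for $i<m$ and large $n$. By (3), $\langle w_m^{(n)},s^{(n)}\rangle\to-\sum_{i<m}g_i$. For $M>0$, set
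$$y':=y+s^{(n)}/M,\qquad u_i':=u_i+Mw_i^{(n)}\quad(i\le m),\qquad u_l':=u_l\quad(l>m).$$
For $i\le m$, sublinearity gives
$$\sigma_i(u_i')-\langle u_i',y'\rangle\le g_i-\langle w_i^{(n)},s^{(n)}\rangle+M\big[\sigma_i(w_i^{(n)})-\langle w_i^{(n)},y\rangle\big]-\langle u_i,s^{(n)}\rangle/M .$$
The bracket tends to $0$ because $y\in Y$.

Let first $n\to\infty$ and then $M\to\infty$. The upper limit of $\sigma_i(u_i')-\langle u_i',y'\rangle$ is at most $0$ for $i<m$, at most $g_1+\dots+g_m$ for $i=m$, and equal to $g_i$ for $i>m$. In the same limit, $y'\to y$ and $\sum_iu_i'\to\sum_iu_i$. Thus (5) yields
$$\Delta\Big(y,\sum_{l\ge m}v_l\Big)\le N\varepsilon+\Big(\sum_{l\ge m}(h_l+\varepsilon')^+\Big)^{1/2}.$$
Letting $\varepsilon\to0$ proves (4). ∎

**PROPOSITION 3.7** (rotations have small defect). *Every sequence asymptotically orthogonal to $C$ has a subsequence $(e_k)$ such that, for all $a,b,t\ge0$,*
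$$\lim_{k\to\infty}\ \limsup_{j\to\infty}\ \Delta\big(ae_k+be_j,\ t(be_k-ae_j)\big)=0.$$

*Proof.* We use induction on $N$, for all Hilbert spaces at once. The case $N=1$ is included in Case 1.

*Case 1: The tuple is transversal.* We have $\sigma_{C\cap B_X}(\pm e_k)\to0$. Apply Fact 1.2 to $C_1,\dots,C_N,B_X$, with $\varepsilon=1/k$. Since $\sigma_{B_X}=\|\cdot\|$, the component belonging to the ball tends to $0$. We obtain vectors $v_{k,i}^\pm$ with
$$\sum_iv_{k,i}^\pm\mp e_k\to0,\qquad\sigma_i(v_{k,i}^\pm)\to0 .$$
Transversality shows that these vectors are bounded. Applied to the sums $v_{k,i}^++v_{k,i}^-$, it shows that these sums tend to $0$.

Pass to a subsequence with $v_{k,i}^+\rightharpoonup v_i$ and $\langle v_{k,i}^+,e_k\rangle\to\rho_i$ for every $i$. Then $\sum_iv_i=0$ and $\sigma_i(v_i)=0$, so $v_i=0$ by transversality. Hence
$$v_{k,i}^\pm\rightharpoonup0,\qquad\langle v_{k,i}^\pm,e_k\rangle\to\pm\rho_i .$$
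In Definition 3.3, take $y':=ae_k+be_j$ and $u_i:=t(bv_{k,i}^++av_{j,i}^-)$. In the iterated limit, $\sum_iu_i-t(be_k-ae_j)$ and $\sigma_i(u_i)$ tend to $0$. So does
$$\langle u_i,y'\rangle=tab\big(\langle v_{k,i}^+,e_k\rangle+\langle v_{j,i}^-,e_j\rangle\big)+tb^2\langle v_{k,i}^+,e_j\rangle+ta^2\langle v_{j,i}^-,e_k\rangle .$$

*Case 2: The tuple is not transversal.* Take $Y$ from Lemma 3.6. The sequence $(P_Ye_k)$ is asymptotically orthogonal to $C$ in $Y$, and $e_k-P_Ye_k\to0$ because $Y^\perp$ is finite dimensional. Apply the induction hypothesis to the shorter tuple and $(P_Ye_k)$. Lemma 3.6 and the Lipschitz continuity of $\Delta$ finish the proof. ∎

**COROLLARY 3.8.** *For this subsequence, put $\Gamma_{kj}:=\operatorname{conv}\{0,e_k,e_j\}$. Then*
$$\lim_{k\to\infty}\ \limsup_{j\to\infty}\ \tau_{\Gamma_{kj}}(e_k/2,\,e_j/2)=0 .$$

*Proof.* Let $R:=\sup_k\|e_k\|$. Fix an integer $L\ge2$ and put $\varphi:=\pi/(2L)$. For $0\le l\le L$, set
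$$(a_l,b_l):=\tfrac12(\cos\varphi)^l(\cos l\varphi,\ \sin l\varphi),\qquad y_l:=a_le_k+b_le_j\in\Gamma_{kj}.$$
Then $y_0=e_k/2$ and $y_L=(\cos\varphi)^Le_j/2$. The addition formulas give
$$y_{l-1}-y_l=\tan\varphi\,(b_le_k-a_le_j),$$
a vector of norm at most $R\tan\varphi$. By Lemmas 3.2(iv) and 3.4,
$$\tau_{\Gamma_{kj}}(e_k/2,e_j/2)\le R\tan\varphi+2\sum_{l=1}^L\Delta(y_l,\,y_{l-1}-y_l)+R\big(1-(\cos\varphi)^L\big).$$
The sum vanishes in the iterated limit by Proposition 3.7. The other two terms tend to $0$ as $L\to\infty$. ∎

**REMARKS 3.9.**

- Passing from one basis vector to the next by many small, nearly norm-preserving steps is the idea behind the examples of Genel and Lindenstrauss [10] and Hundal [13].
- The iteration (2) is a one-directional variant of Hildreth's dual coordinate method [12].
- Definition 3.5 is a support function form of the usual transversality condition; see [14]. The passage to $Y$ resembles Borwein and Wolkowicz's facial reduction [8].

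## 4. Characterizing norm convergence

We now assemble the chains into an algorithm with a prescribed scheme.

**THEOREM 4.1** (prototype of an algorithm without norm cluster points). *Fix a scheme with $\sum_n\lambda_i^{(n)}\alpha_i^{(n)}=+\infty$ for every $i$. Let $c\in C$, and let $(e_k)$ be asymptotically orthogonal to $C$ with $\|e_k\|\ge r>0$. Then there are points $q_i^{(n)}$ such that the supersets $C_i^{(n)}:=C_i[q_i^{(n)}]$ have the following properties.*

(i) *For every starting point in some ball, $(x^{(n)})$ has no norm cluster point.*

(ii) *The supersets converge in the sense of Mosco.*

(iii) *If $F(c+e_k)\to0$, then the supersets satisfy* (H).

*Proof.* Translate so that $c=0$, and fix $0<\eta<r/20$.

*Step 1: A list of steps.* By Corollary 3.8, we can recursively choose $k_0<k_1<\cdots$ and chains such that the $m$th chain

- starts at $e_{k_m}/2$,
- ends within $\eta2^{-m}$ of $e_{k_{m+1}}/2$, and
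- lies in the convex set $K_m:=\operatorname{conv}\{0,e_{k_m},e_{k_{m+1}}\}+\eta2^{-m}B_X$.

Repeating a point if necessary, we assume each chain has at least one step. List the steps of all the chains in order as $(x_s,y_s)$, $s\ge0$, where $(x_s,y_s)$ is an $i_s$-step. Then $\sum_s\|x_{s+1}-y_s\|\le2\eta$.

*Step 2: The supersets.* We define them together with reference points $z^{(n)}$, in phases $s=0,1,\dots$. Start with $z^{(0)}:=x_0$. During phase $s$, the point $z:=z^{(n)}$ lies in $[x_s,y_s]$. With $i:=i_s$ and $t:=\lambda_i^{(n)}\alpha_i^{(n)}$, put
$$q_i^{(n)}:=z+\frac{y_s-z}{\max\{1,t\}},\qquad q_l^{(n)}:=z\quad(l\ne i).$$
By Lemma 3.2(i),(ii), $P_l^{(n)}z=q_l^{(n)}$ for every $l$. Hence
$$A^{(n)}z=z+\min\{1,t\}(y_s-z).$$
If this point is within $\eta2^{-s}$ of $y_s$, set $z^{(n+1)}:=x_{s+1}$ and begin phase $s+1$. Otherwise set $z^{(n+1)}:=A^{(n)}z$ and remain in phase $s$. The hypothesis on the scheme makes each phase finite. By construction,
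$$\sum_n\|z^{(n+1)}-A^{(n)}z^{(n)}\|\le4\eta .\tag{6}$$
Moreover, $z^{(n)}$ and all $q_i^{(n)}$ lie in $K_{m(n)}$, where $m(n)\to\infty$. In particular, these sequences converge weakly to $0$.

*Step 3: Verification.*

(i): Suppose $\|x^{(0)}-z^{(0)}\|\le\eta$. By nonexpansivity and (6), $\|x^{(n)}-z^{(n)}\|\le5\eta$ for all $n$. Since $z^{(n)}\rightharpoonup0$, any norm cluster point of $(x^{(n)})$ has norm at most $5\eta$. However, $(\|x^{(n)}\|)$ is nonincreasing and $(z^{(n)})$ visits every $e_{k_m}/2$. Thus $\|x^{(n)}\|\ge r/2-5\eta>5\eta$ for all $n$, and no norm cluster point exists.

(ii): Suppose $s_n\in C_i^{(n)}$ and $s_n\rightharpoonup s$ along a subsequence. Up to errors tending to $0$ in norm, $s_n=(1-t_n)c_n+t_nq_i^{(n)}$ with $c_n\in C_i$ and $t_n\in[0,1]$. The points $(1-t_n)c_n\in C_i$ then converge weakly to $s$ along this subsequence, so $s\in C_i$.

(iii): Convexity of $F$ gives $\sup_{K_m}F\to0$. The closed convex set $C_i+F(q_i^{(n)})B_X$ contains $C_i$ and $q_i^{(n)}$, and hence contains $C_i^{(n)}$. ∎

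Since $\mu_i^{(n)}\le2\lambda_i^{(n)}\alpha_i^{(n)}$, Theorem 4.1 applies to every admissible scheme and to every scheme satisfying (R). In the next two theorems, "converges in norm" means convergence in norm to a point of $C$, for every starting point.

**THEOREM 4.2** (strongly focusing algorithms). *Fix any admissible scheme. The following conditions are equivalent.*

(i) *$(C_1,\dots,C_N)$ is orthogonally regular.*

(ii) *Every strongly focusing projection algorithm with this scheme converges in norm.*

(iii) *Every projection algorithm with this scheme whose supersets satisfy* (H) *converges in norm.*

*Proof.* "(i)⇒(ii)": By Facts 1.1(ii), some subsequence satisfies $x^{(n_k)}\rightharpoonup c\in C$ and $F(x^{(n_k)})\to0$. This subsequence is Fejér monotone, so $(x^{(n_k)}-c)$ is asymptotically orthogonal to $C$ by Lemma 2.2. Orthogonal regularity gives $x^{(n_k)}\to c$. Now apply Facts 1.1(i).

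"(ii)⇒(iii)": Condition (H) implies strong focusing.

"(iii)⇒(i)": Suppose (i) fails. After passing to a subsequence, we have $c\in C$ and an asymptotically orthogonal $(e_k)$ with $F(c+e_k)\to0$ and $\inf_k\|e_k\|>0$. Theorem 4.1(i),(iii) shows that (iii) fails. ∎

**THEOREM 4.3** (focusing algorithms). *Fix any scheme that is admissible or satisfies* (R). *The following conditions are equivalent.*

(i) *$\operatorname{aff}C$ has finite codimension.*

(ii) *Every focusing projection algorithm with this scheme converges in norm.*

(iii) *Every projection algorithm with this scheme whose supersets converge in the sense of Mosco converges in norm.*

*Proof.* "(i)⇒(ii)": By Lemmas 2.2 and 2.3, every weakly convergent subsequence of the bounded sequence $(x^{(n)})$ converges in norm. For an admissible scheme, conclude with Facts 1.1(i),(ii). Under (R), use Facts 1.1(iii).

"(ii)⇒(iii)" is Facts 1.1(iv).

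"(iii)⇒(i)": If (i) fails, Lemma 2.3 supplies an asymptotically orthogonal sequence bounded away from $0$. Apply Theorem 4.1(i),(ii). ∎

**REMARKS 4.4.**

- The geometric conditions do not involve the scheme. Thus no admissible choice of weights or relaxation parameters enlarges the class of tuples for which norm convergence is guaranteed in either theorem.
- The implications "(i)⇒(ii)" concern one orbit at a time, so the supersets may depend on the iterates, as they do in subgradient algorithms.
- Condition (i) of Theorem 4.3 contains the two familiar hypotheses "$X$ is finite dimensional" and "$\operatorname{int}C\ne\emptyset$" of [4, Cors. 3.12, 3.24, 3.25]. It depends on $C$ alone, and it is necessary for *each* representation of $C$ as a finite intersection.

## 5. Examples

Throughout this section, an admissible scheme is fixed.

### Bounded regularity is not necessary

**EXAMPLE 5.1.** In $X:=\ell_2\times\mathbb R$, let
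$$C_1:=\ell_2\times\{0\},\qquad C_2:=\{(z,h):\ z_k+kh\ge0\text{ for all }k\ge1\}.$$
Then $C=\ell_2^+\times\{0\}$. If $f_k$ is the $k$th unit vector, the point $(-f_k,0)$ lies in $C_1$ and within $1/k$ of $C_2$, but has distance $1$ from $C$. So the pair is not boundedly regular. Nevertheless, $\operatorname{aff}C=C_1$ is a hyperplane, and every focusing algorithm converges in norm.

**EXAMPLE 5.2.** With the same sets, consider the pair $(C_1\times\{0\},\,C_2\times\{0\})$ in $X\times\ell_2$. It is not boundedly regular, and the affine hull of its intersection has infinite codimension. It is orthogonally regular: in Definition 2.5, the distance condition makes the last component of $e_k$ norm null, and Lemma 2.3 does the same for the component in $X$. Hence every strongly focusing algorithm converges in norm, while some focusing algorithm does not.

### Subspaces and unique solutions

**EXAMPLE 5.3.** Suppose each $C_i$ is a closed subspace. Then every algorithm satisfying (H) converges in norm if and only if $C_1^\perp+\dots+C_N^\perp$ is closed.

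*Proof.* Closedness of this sum is equivalent to bounded regularity [4, Thm. 5.19]. Apply Proposition 2.6(iv) and Theorem 4.2. ∎

**REMARK 5.4.** The limitation noted in [4, Rems. 6.19] is therefore unavoidable. For *every* tuple of subspaces that is not boundedly regular, the von Neumann–Halperin conclusion fails for suitable supersets converging in the Hausdorff metric.

**EXAMPLE 5.5.** Suppose the feasibility problem has a unique solution or, more generally, $C$ is boundedly compact. By Proposition 2.6(iv) and Theorem 4.2, bounded regularity is necessary and sufficient for norm convergence of all strongly focusing algorithms.

### Moment problems

**EXAMPLE 5.6.** Let $X:=L_2[0,1]$, let $T:X\to\mathbb R^m$ be bounded and linear, and suppose
$$C_1:=\{x:\ x\ge0\},\qquad C_2:=\{x:\ Tx=b\}$$
intersect. If some solution is positive almost everywhere, every focusing algorithm converges in norm. Otherwise, norm convergence fails for some algorithm satisfying (H).

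*Proof.* Suppose $c\in C$ is positive almost everywhere. Then $b$ lies in the relative interior of the cone $T(C_1)$. Indeed, otherwise separation would give $y$ with $0\ne T^*y\ge0$ and $\langle T^*y,c\rangle=0$. Given $x\in\ker T$, we can thus find $t>0$ and $z\ge0$ with $Tz=b-tTx^+$. The points $z+tx^+$ and $z+tx^-$ lie in $C$ and differ by $tx$. Hence $\operatorname{aff}C=C_2$, and Theorem 4.3 applies.

Now suppose no solution is positive almost everywhere. Let $c\in C$ be a norm convergent convex combination, with positive coefficients, of a dense sequence in $C$. Its zero set $\Omega$ has positive measure, and every element of $C$ vanishes almost everywhere on $\Omega$. Let $(e_k)$ be the normalized characteristic functions of disjoint subsets of $\Omega$ of positive measure. They are orthonormal and orthogonal to $C$. Also $c+e_k\in C_1$, and $d(c+e_k,C_2)\to0$ because $C_2$ has finite codimension. The pair is not orthogonally regular, so Theorem 4.2 applies. ∎

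**REMARK 5.7.** Existence of a positive solution is Borwein and Lewis's quasi relative interior condition [7]. The point of the example is its necessity. In contrast, for $m=1$, *exact* alternating projections always converge in norm [3].

**Final remarks.** The necessity proofs use the freedom to choose the supersets. They make no claim about constant sets, linearly focusing algorithms, nested supersets, or subgradient algorithms; for constant sets, Halperin's theorem shows that orthogonal regularity is not necessary. For strongly focusing algorithms under (R) alone, Theorem 4.1 shows that orthogonal regularity is necessary, but we have not determined the exact condition.

## References

[1] A. Arakcheev and H. H. Bauschke, *Fejér and Fejér\* monotonicity: New results and limiting examples*, arXiv:2512.17039, 2025.

[2] F. Battistoni, A. Daniilidis, C. A. De Bernardi, and E. Miglierina, *Characterization of regularity via variational stability of alternating projections sequences*, preprint.

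[3] H. H. Bauschke and J. M. Borwein, *On the convergence of von Neumann's alternating projection algorithm for two sets*, Set-Valued Anal., 1 (1993), pp. 185–212.

[4] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), pp. 367–426.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] P. A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[7] J. M. Borwein and A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Programming, 57 (1992), pp. 15–48.

[8] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[9] C. A. De Bernardi and E. Miglierina, *Regularity and stability for a convex feasibility problem*, arXiv:2007.12486.

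[10] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., 22 (1975), pp. 81–86.

[11] I. Halperin, *The product of projection operators*, Acta Sci. Math. (Szeged), 23 (1962), pp. 96–99.

[12] C. Hildreth, *A quadratic programming procedure*, Naval Res. Logist. Quart., 4 (1957), pp. 79–85.

[13] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.

[14] A. Y. Kruger, D. R. Luke, and N. H. Thao, *Set regularities and feasibility problems*, arXiv:1602.04935.
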